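# Inverting the Martin Kernel Encoding of a Node Pair: A Quadratic Threshold for Irreducible Diagonalizable Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers (GTs) receive the structure of a graph through structural encodings (SEs) of node pairs. The Martin Kernel Structural Encoding (MKSE) lists ratios of truncated Green kernels as stand-ins for hitting probabilities. We ask how many of these ratios are needed to undo the division at a single pair. For irreducible diagonalizable random walks on at most $n$ nodes, which include all walks on connected undirected graphs, the exact values of the first $(n+1)^2$ ratios determine every transition probability and hitting probability of the pair. Our main result is a matching lower bound in this class. For every $\varepsilon>0$ and all large $n$, we construct two weighted directed walks whose first $c_\varepsilon n^2$ ratios coincide, although a hitting probability exceeds $1-\varepsilon$ in one and is below $\varepsilon$ in the other. We also show that on unweighted digraphs of out-degree at most two, the first difference between two Martin encodings can come as late as step $\Theta(n^2)$. For undirected graphs our lower bounds are linear.

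## 1 Introduction

Graph Transformers (GTs) rely on structural encodings (SEs) to tell their attention layers how two nodes are related. A standard choice is Relative Random Walk Probabilities (RRWP), which lists the first $K$ transition probabilities of a random walk (RW) between the nodes (2). The paper (1) proposes two alternatives. The Green Kernel Structural Encoding (GKSE) takes partial sums of RRWP. The Martin Kernel Structural Encoding (MKSE) divides each partial sum by the corresponding sum at the target node.

Two results of (1) concern this division. Its Theorem 2 compares the ratio with the probability of hitting the target within $k$ steps. Its Theorem 3 calls the expressiveness of MKSE independent of RRWP, and the proof shows that the MKSE of a pair is not a function of its RRWP. The opposite direction is not addressed. Can a network recover RRWP from MKSE? Can it correct the error in the hitting probabilities by reading more channels?

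For RRWP and GKSE, questions about long encodings end at $2n$ steps: on graphs with at most $n$ nodes, the later channels of a pair are functions of the earlier ones. We show that the division moves this horizon to order $n^2$.

Our contributions are the following. (i) For irreducible diagonalizable RWs, $(n+1)^2$ exact channels of MKSE at a pair determine its RRWP and its hitting probabilities. (ii) In the same class, with $K\to\infty$ and $K=o(n^2)$ channels, the best worst-case error for either quantity tends to $1/2$, the error of a constant guess. These examples are weighted and directed. (iii) Even on unweighted digraphs, quadratically many channels may be needed to see any difference between two encodings. (iv) For undirected graphs, we prove linear lower bounds for inversion.

## 2 Related Work

**Length of Walk Encodings.** Linearly many matrix powers give the Generalized Distance Weisfeiler-Lehman test (GD-WL) (3) the full power of walk encodings (4; 5), and linearly many can be necessary (6). Linearly many return probabilities of a node determine all the others (7). Linear bounds of this kind are classical for functions of Markov chains (8). We know of no earlier inversion theorem for MKSE, and of no earlier superlinear lower bound on the horizon of an RW-based SE.

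**Linear Recurrences and Markov Chains.** Quotients of linear recurrences have been studied in number theory, mainly for their integral values (9). Our question is when two such quotients coincide. Our constructions use four known devices: doubling states to encode signed recurrences in a Markov chain (10), the Kalman decomposition (11), Brauer's rank-one perturbation (12), and the winning streak chain and its reversal (13). We prove what we need from each.

## 3 Mathematical Background

### 3.1 Random Walks and Their Encodings

An RW is given by a stochastic matrix $\mathbf P$. As in the generalized setting of (1), edges may be weighted and directed, and we allow loops. The RW is *irreducible* if its graph is strongly connected, and *diagonalizable* if $\mathbf P$ is diagonalizable over $\mathbb C$. An RW on a connected weighted undirected graph has both properties, since $\mathbf P$ is then similar to a symmetric matrix.

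Every matrix below has two marked nodes $x\ne y$. Put $\mathbf G^{(k)}=\sum_{i=0}^k\mathbf P^i$ and

$$a_k=\mathbf G^{(k)}(x,y),\qquad b_k=\mathbf G^{(k)}(y,y),\qquad M_k=\frac{a_k}{b_k}.$$

We call $X_k(\mathbf P)=(a_k,b_k)$ the *Green pair*, and we use the same notation for substochastic matrices. Primes refer to a second RW with its own marked pair. The encodings of length $K$ are

$$\mathrm{RRWP}_K=(\mathbf P^k(x,y))_{0\le k<K},\quad \mathrm{GKSE}_K=(a_k)_{0\le k<K},\quad \mathrm{MKSE}_K=(M_k)_{0\le k<K}.$$

### 3.2 Hitting Probabilities and Expressiveness

Let $\tau_y$ be the first hitting time of $y$, and put $f_k=\mathbb P_x[\tau_y=k]$ and $F_k=\mathbb P_x[\tau_y\le k]$. The channel $M_k$ is intended to approximate $F_k$. Decomposing at $\tau_y$ gives

$$a_k=\sum_{i=1}^k f_i\,b_{k-i}.\tag{1}$$

Thus the Green pairs determine all $F_k$. We also have

$$\mathbf P^k(x,y)\le F_k\le a_k.\tag{2}$$

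Following (1), one SE is *more expressive* than another if a continuous function maps the first encoding of each pair to the second. A *decoder* is any function of $\mathrm{MKSE}_K$. It may depend on $n$, and our lower bounds do not require it to be continuous.

## 4 Methodology: Inverting MKSE

### 4.1 Quadratically Many Steps Suffice

The Cayley–Hamilton theorem applied to $\mathbf P\oplus\mathbf P'$ shows that two RRWP sequences agreeing for $2n$ steps agree forever. For a ratio, a tensor product replaces the direct sum.

**Proposition 1.** *If two RWs on at most $n$ nodes satisfy $M_k=M'_k$ for all $k<(n+1)^2$, then $M_k=M'_k$ for all $k$.*

A ratio does not usually determine its numerator and denominator. Here the linear growth of the Green kernel forces it to.

**Theorem 1.** *Let $\mathbf P,\mathbf P'$ be irreducible diagonalizable RWs on at most $n$ nodes. If $M_k=M'_k$ for all $k<(n+1)^2$, then $a_k=a'_k$, $b_k=b'_k$ and $F_k=F'_k$ for all $k$.*

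**Corollary 1.** *Let $n\ge5$ and $K\ge(n+1)^2$. On connected simple undirected graphs with $2$ to $n$ nodes, $\mathrm{MKSE}_K$ is strictly more expressive than $\mathrm{RRWP}_K$ and $\mathrm{GKSE}_K$.*

These statements are proved in Appendix B.1.

### 4.2 Quadratically Many Steps Are Necessary

Our main result shows that the order $n^2$ cannot be lowered, even for a crude estimate of an early hitting probability.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $L\in\mathbb N$ and $c>0$ with the following property. For all large $n$, there are diagonalizable RWs $\mathbf P,\mathbf P'$ on $n$ nodes, with all entries positive, such that*

1. *$M_k=M'_k$ for all $k<cn^2$;*
2. *$\mathbf P^L(x,y)>1-\varepsilon$ and $F'_L<\varepsilon$.*

Let $\operatorname{err}(n,K)$ be the infimum, over decoders of $\mathrm{MKSE}_K$, of the worst additive error in $F_0,\dots,F_{K-1}$ over irreducible diagonalizable RWs on at most $n$ nodes.

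**Corollary 2.** *If $K\ge(n+1)^2$, then $\operatorname{err}(n,K)=0$. If $K\to\infty$ and $K=o(n^2)$, then $\operatorname{err}(n,K)\to1/2$. The same holds with $\mathbf P^k(x,y)$ in place of $F_k$.*

Indeed, a decoder gives the same answer on the two RWs of Theorem 2, while by eq. (2) the correct answers at step $L$ differ by more than $1-2\varepsilon$.

Two RWs have the same Martin channels when their Green pairs differ by a scalar multiplier $\mu_k$. In an irreducible RW the Green pair has a term linear in $k$. Multiplying that term by a varying $\mu_k$ creates terms $k\lambda^k$ with $\lambda\ne1$, which diagonalizability forbids. We make $\mu_k$ constant outside a bounded number of residue classes modulo $p$, at a cost of $O(p)$ nodes. Before time $p^2$ there are then only $O(p)$ exceptional steps, and $O(p)$ further nodes cancel the linear term at exactly those steps. Appendix B.2 gives the proof.

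### 4.3 Unweighted and Undirected Graphs

Proposition 1 has the right order even without weights.

**Theorem 3.** *There is $c>0$ such that for all large $n$ there are two strongly connected, loopless, unweighted digraphs, with at most $n$ nodes and out-degrees at most $2$, whose simple RWs satisfy $M_k=M'_k$ for all $k<cn^2$ but not for all $k$.*

These RWs are not claimed to be diagonalizable. On undirected graphs, inversion needs at least linearly many channels.

**Theorem 4.**

1. *For every $\varepsilon\in(0,1/2)$ there is $L$ such that, for all $n\ge L+2$, two connected weighted undirected graphs on at most $n$ nodes have the same $\mathrm{MKSE}_{n-1}$ at their marked pairs, while $\mathbf P^L(x,y)>1-\varepsilon$ and $F'_L<\varepsilon$.*
2. *For all large $K$, two connected simple undirected graphs with $O(K)$ nodes and maximum degree $11$ have the same $\mathrm{MKSE}_K$ and different $\mathrm{RRWP}_K$ at their marked pairs.*

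The proofs are in Appendices B.3 and B.4.

## 5 Analysis of Results

**Neither hypothesis of Theorem 1 can be dropped.** On the nodes $x,y,z$, for $0<\sigma<1$, consider

$$\mathbf P=\begin{pmatrix}\sigma&1-\sigma&0\\0&0&1\\0&0&1\end{pmatrix},\qquad \mathbf P'=\begin{pmatrix}\sigma^2&1-\sigma^2&0\\0&\sigma&1-\sigma\\0&0&1\end{pmatrix}.$$

Both are reducible and have distinct eigenvalues. Their Green pairs are $(1-\sigma^k,1)$ and $\frac{1-\sigma^{k+1}}{1-\sigma}(1-\sigma^k,1)$, so all Martin channels agree. An irreducible counterexample appears at the end of Appendix B.3.

**The results concern one pair at a time.** This is the notion of expressiveness in Theorem 3 of (1). On the diagonal, (1) uses a modified kernel, which equals $1$ at step $0$ and $(b_k-1)/b_{k-1}$ at step $k\ge1$. That entry determines $b_k$ recursively. A model that reads the encodings of both $(x,y)$ and $(y,y)$ can therefore convert between MKSE and RRWP at any length. Our separations do not extend to the stable colorings of GD-WL.

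**Precision.** Theorem 1 uses exact values and asserts no numerical stability. In Theorem 2, some transition probabilities are very small.

## 6 Conclusion

For irreducible diagonalizable RWs, the Martin encoding of a pair can be post-processed into exact hitting probabilities, and the worst-case length needed is $\Theta(n^2)$. At subquadratic lengths tending to infinity, post-processing has asymptotically no worst-case advantage over a constant guess.

For undirected graphs we have not closed the gap between $\Omega(n)$ and $O(n^2)$. Our quadratic constructions use non-real eigenvalues. A superlinear example with real spectrum would give a nonzero difference of two products of $O(n)$-term real exponential polynomials with superlinearly many real zeros. This resembles the root-counting problems studied in (14).

# A Mathematical Details

We write $\mathbf e_u$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. A matrix is *positive* if all its entries are.

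## A.1 Geometric Sums and Null Families

Sequences are indexed by $k\ge0$ and multiplied termwise. A polynomial $\sum\gamma_iz^i$ *annihilates* a sequence $E$ if $\sum_i\gamma_iE_{k+i}=0$ for all $k$.

A *geometric sum* is a finite linear combination of sequences $\lambda^k$ with $\lambda\in\mathbb C\setminus\{0\}$. Geometric sums are closed under sums, products and the substitution $k\mapsto dk$. We use the standard fact that the sequences $\lambda^k$ and $k\lambda^k$, for $\lambda\ne0$, are linearly independent on every set $\{k\ge k_0\}$.

A *null family of order $r$* is a sequence $E_k\in\mathbb R^2$, depending on a parameter $t>0$, such that:

- $E_0=0$, and $E_k\to0$ for each $k$ as $t\to0$;
- $E$ is annihilated by a monic real polynomial of degree $r$ that tends to $z^r$ as $t\to0$.

The sum of null families of orders $r$ and $r'$ is a null family of order $r+r'$.

## A.2 Realizing Prescribed Green Pairs

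**Lemma 1.** *Let $T$ be a positive $n_0\times n_0$ matrix with $n_0\ge3$ and row sums below $1$. Let $E$ be a null family of order $r$, and let $n_1>n_0+r$. For small $t$ there are real $n_1\times n_1$ matrices $T_t$ with $X(T_t)=X(T)+E$ and with the same spectral radius as $T$. As $t\to0$, they converge to a positive matrix with row sums below $1$.*

*Proof.* Put $q=n_1-n_0\ge r+1$. Let $D_0=0$ and $D_k=E_k-E_{k-1}$ for $k\ge1$. Multiplying the annihilator of $E$ by $z^{q-r}$ gives a recurrence

$$D_{k+q}=\sum_{i<q}\gamma_iD_{k+i},\qquad \gamma_i\to0.$$

Choose $\kappa=\kappa(t)>0$ tending to $0$ such that $|\gamma_i|,\|D_i\|\le\kappa^{q+1}$ for all $i<q$.

Split a node other than $x,y$ into $q+1$ copies, duplicating its row and dividing its column equally. The resulting matrix $\hat T$ is positive, with row sums below $1$. Write $\mathbb R^{n_1}=V_1\oplus V_2$, where $V_1$ consists of the vectors constant on the copies, and $V_2$ of the vectors supported on the copies with sum zero. Then $\hat T$ acts as $T$ on $V_1$ and as $0$ on $V_2$. Both $\mathbf e_x$ and $\mathbf e_y$ lie in $V_1$.

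Fix a basis $w_0,\dots,w_{q-1}$ of $V_2$ and put $g=\kappa w_0$. Define a matrix $N$ and row vectors $\lambda_x,\lambda_y$, all vanishing on $V_1$, by

$$Nw_i=\kappa w_{i+1}\ \ (i<q-1),\qquad Nw_{q-1}=\sum_{i<q}\gamma_i\kappa^{i+1-q}w_i,\qquad(\lambda_xw_i,\lambda_yw_i)=\kappa^{-i-1}D_i.$$

All of $g,N,\lambda_x,\lambda_y$ are $O(\kappa)$. We have $N^ig=\kappa^{i+1}w_i$ for $i<q$, and $N^qg=\sum_{i<q}\gamma_iN^ig$. Hence $(\lambda_xN^kg,\lambda_yN^kg)=D_k$ for all $k$. In particular, $\lambda_xg=\lambda_yg=0$.

Set

$$R=(I+\mathbf e_x\lambda_x+\mathbf e_y\lambda_y)(I-g\mathbf e_y^{\top}),\qquad T_t=R(\hat T+N)R^{-1}.$$

Then $R\to I$ and $T_t\to\hat T$. Moreover, $R(\mathbf e_y+g)=\mathbf e_y$, and $\mathbf e_u^\top R=\mathbf e_u^\top+\lambda_u$ for $u\in\{x,y\}$. Therefore

$$T_t^k(u,y)=(\mathbf e_u^\top+\lambda_u)(\hat T^k\mathbf e_y+N^kg)=T^k(u,y)+\lambda_uN^kg.$$

Summing over $k$ gives $X(T_t)=X(T)+E$. The eigenvalues of $T_t$ are those of $T$ and those of $N|_{V_2}$, and the latter tend to $0$. □

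**Lemma 2.** *Let $\mathbf P$ be positive and stochastic. Suppose that each coordinate of $X_k(\mathbf P)$ is a constant multiple of $k$ plus a geometric sum. Then some positive, stochastic, diagonalizable matrix of the same size has the same Green pairs.*

*Proof.* For $k\ge1$, the sequences $\mathbf P^k(x,y)$ and $\mathbf P^k(y,y)$ agree with geometric sums. So both are annihilated by a real polynomial $\chi$ with simple roots, one of which is $0$. Define the invariant subspaces

$$W=\operatorname{span}\{\mathbf P^k\mathbf e_y:k\ge0\},\qquad W_0=\{w\in W:(\mathbf P^kw)(x)=(\mathbf P^kw)(y)=0\text{ for all }k\ge0\}.$$

Since $\chi(\mathbf P)W\subseteq W_0$, the induced map on $W/W_0$ is diagonalizable. The vectors $\mathbf P^k\mathbf e_y$ converge to a positive multiple of $\mathbf 1$, so $\mathbf 1\in W\setminus W_0$.

Decompose the whole space as $W_0\oplus W_1\oplus W_2$, with $W=W_0\oplus W_1$ and $\mathbf 1\in W_1$. Then $\mathbf P$ is block triangular. Perturb its first and third diagonal blocks slightly, so that their spectra are simple, disjoint from each other, and disjoint from the spectrum of the middle block.

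The new matrix is diagonalizable and positive, and it still fixes $\mathbf 1$. It preserves $W$ and $W_0$ and induces the same map on $W/W_0$. Evaluation at $x$ and at $y$ vanishes on $W_0$, so the Green pairs are unchanged. □

## A.3 A Seed Pair

**Lemma 3.** *For every $\varepsilon\in(0,1/2)$ there are integers $1<L<m$, numbers $\sigma\in(0,1)$ and $Z>0$, and positive matrices $T_A,T_B$ of sizes $m+2$ and $m+3$, with all row sums $\sigma$, such that*

1. *$X_k(T_A)=\mu_kX_k(T_B)$ for scalars $\mu_k$, with $\mu_k=Z$ for $k\ge m$;*
2. *$X_k(T_B)=\alpha+\sigma^k\beta$ for $k\ge m$, with fixed $\alpha,\beta\in\mathbb R^2$;*
3. *$T_A^L(x,y)>1-\varepsilon$ and $a_L(T_B)<\varepsilon$.*

*Proof.* Choose an integer $L>4/\varepsilon$, then $s\in(0,1)$ with $s^L>1-\varepsilon$, and then $m>L$ with $ms^m<1$. Until the last step, we replace $x$ by an initial distribution $\xi$ with $\xi(y)=0$.

*Step 1: the chain $A$.* On $\{0,\dots,m\}$, move from $i$ to $\min(i+1,m)$ with probability $s$, and to $0$ otherwise. Let $y=m$. For $0\le j\le m$,

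$$A^k(m-j,y)=s^{\min(k,m)}\,\mathbb 1_{\{k\ge j\}}.\tag{3}$$

Start at $m-1$ with probability $1/L$ and at $m-L$ otherwise, and write $(a_k,b_k)$ for the Green pair. Put

$$Z=1+\sum_{i=1}^m(s^i-s^m),\qquad\pi=\frac{s^m}{Z},\qquad\mu_k=\frac{b_k}{1+\pi k}=\frac{Z\,b_k}{Z+s^mk}.$$

The difference $Z+s^mk-b_k$ is nonnegative, nonincreasing, and zero for $k\ge m$. Hence $\mu_k$ is nondecreasing and equals $Z$ for $k\ge m$.

*Step 2: the chain $B$.* On $\{0,\dots,m+1\}$, with $y=0$, use these transitions:

- from $j\in\{1,\dots,m\}$, move to $j-1$;
- from $m+1$, move to $m$ with probability $\pi$, and stay otherwise;
- from $0$, move to $j\le m$ with probability $\pi(1-\pi)^j$, and to $m+1$ otherwise.

This chain is irreducible. Its return time to $y$ is geometric with parameter $\pi$, so $B^k(y,y)=\pi$ for $k\ge1$ and $b_k(B)=1+\pi k=b_k/\mu_k$.

Start at $j\in\{1,\dots,m\}$ with a probability $f_j$ to be chosen, and at $m+1$ otherwise. Write $F_k=f_1+\dots+f_k$. The probability of being at $y$ at time $k$ is $f_k+\pi F_{k-1}$ for $1\le k\le m$, and $\pi$ for $k>m$.

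*Step 3: matching the chains.* We want $a_k(B)=a_k/\mu_k$. After step $m$, both sides increase by $\pi$ per step. It therefore suffices to solve the triangular system

$$f_k+\pi F_{k-1}=\frac{a_k}{\mu_k}-\frac{a_{k-1}}{\mu_{k-1}},\qquad1\le k\le m.\tag{4}$$

We claim that its solution has all $f_k>0$ and $F_m<1$. The solution is linear in $a$, so first suppose that $A$ starts at $m-j$, with $j\ge1$. Then $f_k=0$ for $k<j$. For $k\ge j-1$, eq. (3) gives

$$a_k/\mu_k=1+\pi k-c_k,\qquad c_k=b_{j-1}/\mu_k.$$

Here $c_k$ is nonincreasing and at least $1/Z$. For $j\le k\le m$, eq. (4) becomes

$$f_k=\pi(1-F_{k-1})+(c_{k-1}-c_k).$$

If $f_1,\dots,f_{k-1}\ge0$ and $F_{k-1}<1$, this gives $f_k>0$. Summing eq. (4) then gives

$$F_k\le a_k/\mu_k\le1+(ms^m-1)/Z<1.$$

By induction, $f_k>0$ for $j\le k\le m$ and $F_m<1$. Mixing the solutions for $j=1$ and $j=L$ proves the claim.

The chain $A$ is at $y$ at time $L$ with probability $s^L>1-\varepsilon$. Also $a_L\le b_L/L+s^L$, $b_L\ge(L+1)s^L$ and $\pi L<1$. Hence

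$$a_L(B)=(1+\pi L)\,a_L/b_L<4/L<\varepsilon.$$

*Step 4: positivity.* For an irreducible chain $C$, let $\Pi$ be the matrix whose rows are its stationary distribution. Put $C_\sigma=\sigma(\sigma C+(1-\sigma)\Pi)$. For $0<\sigma<1$, this matrix is positive with row sums $\sigma$, and

$$C_\sigma^k=\sigma^k\Pi+\sigma^{2k}(C^k-\Pi).$$

For $k\ge m$ we get $b_k(A_\sigma)=Z_\sigma+s^m\sum_{i=1}^k\sigma^i$, where $Z_\sigma\to Z$ as $\sigma\to1$. Build $B$ with the parameter $\pi_\sigma=s^m/Z_\sigma$. Then $b_k(B_\sigma)=1+\pi_\sigma\sum_{i=1}^k\sigma^i$. Redefine $\mu_k=b_k(A_\sigma)/b_k(B_\sigma)$, which equals $Z_\sigma$ for $k\ge m$.

The equations $a_k(B_\sigma)=a_k(A_\sigma)/\mu_k$ for $1\le k\le m$ form a triangular system in $f_1,\dots,f_m$. Its diagonal entries are $\sigma^{2k}$, and its coefficients are continuous in $\sigma$. For $k>m$, both sides increase by $\pi_\sigma\sigma^k$. All strict inequalities of Step 3 persist for $\sigma<1$ close to $1$. Fix such a $\sigma$ and rename $Z_\sigma$ as $Z$. The three assertions now hold with initial distributions in place of $x$.

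*Step 5: the node $x$.* Given either matrix $T$ and its initial distribution $\xi$, add a node $x$ with row $\xi T$. From every row, including the new one, subtract $\theta\xi$ and place mass $\theta$ on $x$. For small $\theta>0$ the result is positive, with row sums $\sigma$.

Extend each column vector $w$ by $w(x)=\xi w$. The new matrix maps the extension of $w$ to the extension of $Tw$. The extension of $\mathbf e_y$ is $\mathbf e_y$, because $\xi(y)=0$. Thus the Green pairs are preserved. □

# B Representational Power

## B.1 Inversion

*Proof of Proposition 1.* Since $\mathbf G^{(k+1)}=I+\mathbf P\mathbf G^{(k)}$, the vector $w_k=(\mathbf G^{(k)}\mathbf e_y,1)$ evolves by a fixed linear map in dimension at most $n+1$. The number $a_kb'_k-a'_kb_k$ is a linear functional of $w_k\otimes w'_k$. By Cayley–Hamilton, it satisfies a monic recurrence of order at most $(n+1)^2$. If that many initial terms vanish, all terms vanish. □

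*Proof of Theorem 1.* Let $\Pi_\lambda$ be the spectral projections of $\mathbf P$. Then

$$\mathbf G^{(k)}=(k+1)\Pi_1+\sum_{\lambda\ne1}\frac{1-\lambda^{k+1}}{1-\lambda}\,\Pi_\lambda.$$

A zero eigenvalue contributes a constant. By irreducibility, every entry in column $y$ of $\Pi_1$ equals the stationary probability $\pi>0$ of $y$. Consequently $b_k=\pi k+\beta_k$, where $\beta$ and $c=b-a$ are geometric sums. The same holds for $\mathbf P'$.

By Proposition 1, for every $k$,

$$0=c_kb'_k-c'_kb_k=k(\pi'c_k-\pi c'_k)+(c_k\beta'_k-c'_k\beta_k).$$

Linear independence gives $\pi'c=\pi c'$. Multiplying the first equality by $\pi$, we obtain

$$c_k\,(\pi b'_k-\pi'b_k)=0.\tag{5}$$

The second factor equals $\pi\beta'_k-\pi'\beta_k$, so it is a geometric sum.

Let $d$ be the period of $\mathbf P$. By eq. (1), $a_k\le b_{k-1}$, so $c_k\ge\mathbf P^k(y,y)>0$ for all large multiples $k$ of $d$. The second factor in eq. (5) vanishes at those $k$, and hence at all multiples of $d$. Taking $k=0$ gives $\pi=\pi'$. Thus $c=c'$, and $b=b'$ on the multiples of $d$.

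The sequence $b$ changes only at multiples of $d$, so for every $k$,

$$b_k=b_{d\lfloor k/d\rfloor}=b'_{d\lfloor k/d\rfloor}\le b'_k.$$

By symmetry $b=b'$, and then $a=a'$. Finally, eq. (1) gives $F=F'$. □

*Proof of Corollary 1.* Channel $0$ tells diagonal pairs from the others. Theorem 1 handles off-diagonal pairs, and the recursion in Section 5 handles diagonal ones. There are finitely many graphs, so the resulting function extends continuously.

For strictness, take the paths on three and on five nodes, with $x$ the center and $y$ a neighbor of $x$. In both, $\mathbf P^k(x,y)$ is $1/2$ for odd $k$ and $0$ for even $k$. However, $M_2$ is $1/3$ in the first and $2/7$ in the second. □

## B.2 The Quadratic Lower Bound

*Proof of Theorem 2.* Take the objects of Lemma 3. For large $n$, put

$$p=\lfloor n/8\rfloor>m,\qquad J=\lfloor n/(4m)\rfloor,\qquad S=\{k\ge0:k\bmod p<m\}.$$

We keep $n$ fixed and let a parameter $t\in(0,1)$ tend to $0$.

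*Step 1: repeating the finite parts.* For a sequence $Y$ vanishing at all $k\ge m$, define

$$Y^{[t]}_{jp+i}=t^jY_i\qquad(j\ge0,\ 0\le i<p).$$

This sequence is supported on $S$ and annihilated by $z^p-t$, so it is a geometric sum.

Write $U_k=\alpha+\sigma^k\beta$, $X(T_B)=U+Y$ and $\mu=Z+\nu$. Both $Y$ and $\nu$ vanish for $k\ge m$. Define the geometric sums

$$\tilde X=U+Y^{[t]},\qquad\tilde\mu=Z+\nu^{[t]}.$$

The differences $\tilde X-X(T_B)$ and $\tilde\mu\tilde X-X(T_A)$ vanish for $k<p$ and tend to $0$ termwise. Expanding the product shows that both are annihilated by

$$z^p(z^p-t)(z^p-t\sigma^p)(z^p-t^2).$$

They are therefore null families of order $4p$.

*Step 2: interpolation.* Let $h_k=\sum_{i=0}^k(1-\sigma^i)$. The set $S_J=S\cap[0,Jp)$ has $Jm$ elements. Choose distinct $\rho_1,\dots,\rho_{Jm}\in(0,t)$. By Descartes' rule of signs, a nonzero polynomial with at most $Jm$ terms has fewer than $Jm$ positive roots. So the square matrix $(\rho_i^k)$ with $k\in S_J$ is invertible, and there is a real geometric sum $\omega_k=\sum_i\gamma_i\rho_i^k$ with

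$$h_k+\omega_k=0\qquad(k\in S_J).\tag{6}$$

In particular $\omega_0=0$. Choose $\eta\in(0,t)$ with $\eta\sum_i|\gamma_i|\le t$. Then $\eta\omega\,(1,1)$ is a null family of order $Jm$.

For large $n$ we have $n-1>(m+3)+4p+Jm$. Lemma 1 gives matrices $\tilde T_A,\tilde T_B$ of size $n-1$ and spectral radius $\sigma$, with

$$X(\tilde T_A)=\tilde\mu\tilde X+Z\eta\omega\,(1,1),\qquad X(\tilde T_B)=\tilde X+\eta\omega\,(1,1).$$

Both converge to positive matrices with row sums below $1$.

*Step 3: making the RWs irreducible.* Let $T$ be either matrix, and let $\psi$ be its positive left Perron vector with $\psi(y)=1$. It stays bounded as $t\to0$. Add an absorbing node that receives the missing mass, obtaining a stochastic matrix $Q$ of size $n$. The row vector $\bar\psi=(\psi,-\psi\mathbf 1)$ satisfies $\bar\psi\mathbf 1=0$ and $\bar\psi Q=\sigma\bar\psi$.

Take $\theta=Z\eta$ for $\tilde T_A$ and $\theta=\eta$ for $\tilde T_B$. For small $t$, the matrix $Q+\theta(1-\sigma)\mathbf 1\bar\psi$ is positive and stochastic. By induction, its $k$-th power is

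$$Q^k+\theta(1-\sigma^k)\mathbf 1\bar\psi.$$

Call the two resulting matrices $\mathbf P$ and $\mathbf P'$. Their Green pairs are

$$X(\mathbf P)=\tilde\mu\tilde X+Z\eta(h+\omega)(1,1),\qquad X(\mathbf P')=\tilde X+\eta(h+\omega)(1,1).\tag{7}$$

Each coordinate is a constant multiple of $k$ plus a geometric sum. By Lemma 2, we may take both matrices to be diagonalizable.

*Step 4: comparing the encodings.* Let $k<Jp$. If $k\in S$, then $h_k+\omega_k=0$ by eq. (6). If $k\notin S$, then $\tilde\mu_k=Z$. In both cases eq. (7) gives $X_k(\mathbf P)=\tilde\mu_kX_k(\mathbf P')$, so $M_k=M'_k$. For large $n$ we have $Jp\ge n^2/(40m)$, which proves the first assertion.

As $t\to0$, the Green pairs in eq. (7) converge termwise to those of $T_A$ and $T_B$. For small $t$, Lemma 3 and eq. (2) give $\mathbf P^L(x,y)>1-\varepsilon$ and $F'_L\le a'_L<\varepsilon$. □

## B.3 Unweighted Directed Graphs

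*Proof of Theorem 3.* Let $p\ge2$ and $\rho=1/16$, and put

$$\zeta_k=\rho^{k+2}\,\mathbb 1_{\{p\,\mid\,k+1\}},\qquad\theta_k=\rho^{k+2}\,\mathbb 1_{\{p+1\,\mid\,k+1\}}.$$

We will realize the Green pairs

$$X_k=\left(\tfrac k4,\,1+\tfrac k4\right)+\theta_k(1,1),\qquad X'_k=(1+\zeta_k)\left(\tfrac k4,\,1+\tfrac k4\right)+\theta_k(1,1).\tag{8}$$

They satisfy $a_kb'_k-a'_kb_k=\zeta_k\theta_k$. Thus the Martin channels first differ at $k=p(p+1)-1$.

Let $C_p$ be the cyclic shift $\mathbf e_i\mapsto\mathbf e_{i+1}$ on coordinates indexed by $0,\dots,p-1$, and put

$$N=\rho\begin{pmatrix}C_p&C_p&0\\0&C_p&0\\0&0&C_{p+1}\end{pmatrix},\qquad g=\rho\begin{pmatrix}0\\\mathbf e_0\\\mathbf e_0\end{pmatrix}.$$

The last coordinates of the three blocks of $\rho N^kg$ are $k\zeta_k$, $\zeta_k$ and $\theta_k$. Each pair in eq. (8) therefore has the form

$$\left(\tfrac k4+\lambda_xN^kg,\ 1+\tfrac k4+\lambda_yN^kg\right),$$

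where $\lambda_ug=0$ and $\|\lambda_u\|_1\le9\rho/4$ for $u\in\{x,y\}$.

For either pair, take nodes $x,y,w$, and two nodes $w_i^\pm$ for each of the $3p+1$ coordinates. Assign them the row vectors

$$\phi(x)=\lambda_x(N-I),\quad\phi(y)=\lambda_y(N-I),\quad\phi(w)=0,\quad\phi(w_i^\pm)=\pm\mathbf e_i^\top.$$

The first two have $\ell^1$-norm below $1/4$. For every node $u$, set

$$\mathbf P(u,y)=\tfrac14+\phi(u)g,\qquad\mathbf P(u,x)=\tfrac18,\qquad\mathbf P(u,w_i^\pm)=\max\{\pm\Delta_i(u),0\},$$

where $\Delta(u)=\phi(u)N-\mathbf P(u,y)\phi(y)-\frac18\phi(x)$. We have $\mathbf P(u,y)\in[\frac3{16},\frac5{16}]$ and $\|\Delta(u)\|_1<\frac14$, so these probabilities sum to less than $1$. Send the remainder to $w$.

By construction, $\sum_v\mathbf P(u,v)\phi(v)=\phi(u)N$. Hence $\mathbf P^k(u,y)=\frac14+\phi(u)N^{k-1}g$ for $k\ge1$, and the sums over $k$ telescope to eq. (8). Every node leads directly to $x$ and to $y$, so deleting the nodes unreachable from $y$ makes the RW irreducible.

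All transition probabilities are multiples of $2^{-24}$. Replace the outgoing edges of each node $u$ by a complete binary out-tree of depth $24$ rooted at $u$. Give each leaf one outgoing edge, so that exactly $2^{24}\mathbf P(u,v)$ leaves point to $v$. The result is a strongly connected, loopless, unweighted digraph with $O(p)$ nodes and out-degrees at most $2$. One old step takes $25$ new steps, so its $k$-th Martin channel is $M_{\lfloor k/25\rfloor}$. Taking $p$ proportional to $n$ proves the theorem. □

The same construction with $\theta=0$ gives two irreducible RWs with different Green pairs and identical Martin channels at every step.

## B.4 Undirected Graphs

*Proof of 1 in Theorem 4.* Fix an integer $L>2/\varepsilon$. We begin with two directed chains.

The chain $A$ has nodes $x=u_0,u_1,\dots,u_L=y$, with $y$ absorbing. From $x$ it jumps to $y$ with probability $1/L$, and otherwise it follows the path. Then $A^L(x,y)=1$ and

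$$M_k(A)=\frac1L\cdot\frac k{k+1}+\Big(1-\frac1L\Big)\frac{\max(k+1-L,0)}{k+1}.$$

This sequence increases strictly from $0$, stays below $1$, and has $M_L(A)<2/L<\varepsilon$.

For $r\in(0,1)^{n-2}$, the chain $B(r)$ has nodes $x=u_0,\dots,u_{n-3},y,z$. From $u_{i-1}$ it moves to $y$ with probability $r_i$ and otherwise to $u_i$, where $u_{n-2}$ means $z$. From $y$ it moves to the absorbing node $z$. For $k\le n-2$,

$$M_k(B(r))=F_k(B(r))=1-\prod_{i\le k}(1-r_i).$$

Some $r^*\in(0,1)^{n-2}$ therefore matches $M_1(A),\dots,M_{n-2}(A)$. The Jacobian with respect to $r$ is triangular with nonzero diagonal.

For either chain $Q$, number the nodes in the listed order. For $i\le j$, give the undirected edge $\{i,j\}$ the weight $t^{-i}Q(i,j)$, counting the loop once. The graph is connected. Its RW moves from $i$ with probabilities proportional to $Q(i,j)$ for $j\ge i$ and to $t^{i-j}Q(j,i)$ for $j<i$. These probabilities are smooth in $(t,r)$ near $t=0$ and reduce to $Q$ there.

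By the implicit function theorem, there is $r(t)\to r^*$ for which the two undirected graphs share the channels $0,\dots,n-2$. The two strict inequalities at step $L$ persist for small $t>0$. □

*Proof of 2 in Theorem 4.* Put $d=K-1$, $h=\lfloor d/2\rfloor+1$ and $\ell=d-h$. Both graphs contain a path $y=y_0,y_1,\dots,y_h$, and the second has an extra leaf at $y$. Everything else is attached at $y_h$, which no closed walk of length at most $d$ from $y$ can reach. So $I=2^db_d$ and $I'=2^db'_d$ are positive integers, at most $(d+1)2^d$, that do not depend on the attachment.

The extra leaf replaces each excursion from $y$, with probability $1/2$, by one of the minimum length $2$. Under this coupling no return occurs later, and with positive probability more returns occur by time $d$. Thus $I'>I$.

For large $d$, both integers are below $5^{\ell-1}$. Write $I=\sum_{i=1}^{\ell-1}\nu_i5^{i-1}$ with $0\le\nu_i\le4$. Complete the first graph as follows.

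- Take layers $U_0=\{x\},U_1,\dots,U_{\ell-1}$, with five nodes in each layer after $U_0$, and join consecutive layers completely.
- Take a path $w_2,\dots,w_\ell=y_h$, and join $w_{i+1}$ to $\nu_i$ nodes of $U_i$ for $1\le i<\ell$.
- Add leaves until every layer node and every $w_i$ has degree $11$.

Complete the second graph in the same way, using $I'$. Both graphs are connected and have $O(K)$ nodes.

In the first graph, $x$ is at distance $d$ from $y$. There are exactly $I$ shortest paths, each of probability $11^{-\ell-1}2^{1-h}$. Hence $M_k=0$ for $k<d$, and

$$M_d=\frac{I\cdot11^{-\ell-1}2^{1-h}}{2^{-d}I}=11^{-\ell-1}2^{d+1-h}.$$

The second graph has the same Martin channels. Its value of $\mathbf P^d(x,y)$ is larger by the factor $I'/I>1$. □
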